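# Faithful Generalized Representers Characterize Regularized Risk Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

A generalized representer explains a prediction by giving each training sample a weight and multiplying it by a kernel. We determine which learning algorithms can be explained exactly in this way. For a smooth, nondegenerate learner on inputs of dimension at least two, the derivative of the predictions with respect to the sample weights is a generalized representer on every weighted dataset *if and only if the learner is a regularized empirical risk minimizer*. No model class, loss or optimizer is assumed. The loss and the regularizer are reconstructed from the learner, and they are unique up to scale and additive terms. The equivalence fails in dimension one. We also prove a local version for a single dataset. When derivatives are replaced by actual case deletion, only kernel ridge regression remains, under a mild condition on the loss. Finally, gradient descent with two or more steps almost never has an influence of this form.

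## 1 Introduction

Sample based explanations identify the training points responsible for a prediction. They are used to debug models and to select data, and they are usually judged by a counterfactual test: change the data, retrain, and see whether the prediction moves as the explanation said it would.

Tsai, Yeh and Ravikumar [1] observed that several popular methods, including representer points [2] and influence functions [3], have the form

$$\phi(z_i\to x)=\alpha_i K(x_i,x). \tag{1}$$

Here $z_i=(x_i,y_i)$ is a training sample, $\alpha_i$ is its *global importance*, and $K$ is a continuous positive semidefinite kernel. They called such explanations *generalized representers* and motivated them by axioms. Those axioms say nothing about how the model depends on its data. They leave $\alpha$ and $K$ open, and the candidates are compared through deletion experiments. This raises a prior question:

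*For which learning algorithms does any choice of $\alpha$ and $K$ give the true effect of the training data?*

One family is classical. For regularized empirical risk minimization (ERM), the derivative of a prediction with respect to a sample weight has the form (1). One might expect many other families, since $\alpha$ and $K$ may depend arbitrarily on the dataset. The tracking representers of [1], for instance, use the whole training trajectory.

In this work, we show that among smooth, nondegenerate learners there are no others (Theorem 6). If the true influence obeys the symmetric cycle axiom of [1] and a sign condition, then the learner globally minimizes a regularized risk whose loss and regularizer do not depend on the dataset. The global importance is then forced to be the derivative of that loss at the final prediction. A local version holds for any smooth training procedure on one fixed dataset (Theorem 11).

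We then treat the two settings closest to practice. If the effect of fully deleting a sample must have the form (1), the learner is kernel ridge regression, under a mild condition on its loss (Theorem 13). For gradient descent with two or more steps, the true influence almost always violates the cycle axiom (Theorem 14).

### 1.1 Related work

**Influence and its approximations:** Influence functions for risk minimizers [3, 4] and the exact deletion formula for least squares [5] give the easy directions of Theorems 6 and 13. Our contribution is the converses. Ilyas and Engstrom [6] compute exact influence by differentiating through training, and find it far more accurate than influence function approximations. Other work identifies what those approximations estimate [7], gives conditions under which unrolled derivatives converge to them [8], or derives a kernel form from an assumed linear response [9]. Ko et al. [10] hypothesize that influence between two samples is roughly reciprocal, and verify this for two estimators. All of these start from a given loss.

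**Axiomatic characterizations of learning rules:** Gilboa and Schmeidler [11] derive additive scores from a combination axiom on rankings of hypotheses. Barczy and Páles [12] characterize Z-estimators of a scalar parameter by mean-type properties. Our learners output a single function, and our axioms concern its sensitivity to the data.

Recovering an objective from a symmetric semidefinite response is the classical integrability argument of economics [13, 14], and we use it in Steps 3 and 5 of our main proof. The difficulty here is that the response is symmetric only after its rows are rescaled by unknown functions of the entire dataset. Our main technical result shows that this freedom is illusory.

**Implicit regularization:** Vardi and Shamir [15] rule out informative implicit regularizers for the limit of gradient flow on ReLU models with squared loss. Early-stopped gradient flow for least squares does minimize a penalized objective, but the penalty depends on the inputs [16]. Theorem 14 excludes every data-independent regularizer at a finite number of steps, even if the loss may be changed.

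## 2 Problem Definition

Let $\mathcal X\subset\mathbb R^d$ be open and connected, with $d\ge2$ unless stated otherwise. Let $\mathcal Y$ be a metric space of labels, such as $\mathbb R$ or $\{\pm1\}$, and let $\mathcal Z=\mathcal X\times\mathcal Y$. We write $x_z$ for the input of a sample $z$.

A *weighted dataset* is a finite list of samples $z_i$ with weights $w_i>0$, repetitions allowed. It defines the measure $\mu=\sum_iw_i\delta_{z_i}$. A *learner* assigns a function $f_\mu:\mathcal X\to\mathbb R$ to each such measure, including $\mu=0$. We write $\partial_z$ for the derivative of a function of $\mu$ in the direction $\delta_z$.

**Definition 1 (Exact influence and deletion effect).**

$$I_\mu(z\to x)=\partial_zf_\mu(x),\qquad \Delta_\mu(z_i\to x)=f_\mu(x)-f_{\mu-w_i\delta_{z_i}}(x).$$

**Definition 2 (Regular learner).** A learner is regular if it has the following properties.

- *Smooth.* For each $n$, the map $(w,z_1,\dots,z_n,x)\mapsto f_{\sum w_i\delta_{z_i}}(x)$ and its $w$-derivatives of all orders exist and are continuous on $[0,\infty)^n\times\mathcal Z^n\times\mathcal X$.
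- *Responsive.* For all $\mu$ and $x$, the self-influence $I_\mu((x,y)\to x)$ is positive for some label and negative for another.
- *Separating.* For all $\mu$, each point of $\mathcal X$ has a neighborhood and a label $y$ with the following property. For distinct $x,x'$ in the neighborhood, with $z=(x,y)$ and $z'=(x',y)$,
$$I_\mu(z\to x)\,I_\mu(z'\to x')\ne I_\mu(z\to x')\,I_\mu(z'\to x).$$

In words, labels can push a prediction in either direction, and nearby inputs do not have proportional effects. Kernel ridge regression with real labels and kernel logistic regression are regular for every continuous strictly positive definite kernel, and also for $1+\langle x,x'\rangle$.

**Definition 3 (Regularized ERM).** A learner is a regularized ERM if there are a function class $\mathcal F$, a regularizer $R:\mathcal F\to\mathbb R$ and a loss $\ell$ such that, for all $\mu$,

$$f_\mu\in\operatorname*{argmin}_{f\in\mathcal F}\ \sum_i w_i\,\ell(z_i,f(x_i))+R(f). \tag{2}$$

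The loss $\ell(z,u)$ is defined on an open subset of $\mathcal Z\times\mathbb R$ containing all the pairs that occur, and $\partial_u\ell$ is continuous. To exclude the zero loss, we require that for all $\mu$ and $x$ some label has $\partial_u\ell((x,y),f_\mu(x))\ne0$.

Neither $\ell$ nor $R$ needs to be convex, and $R$ needs no regularity.

## 3 Axioms for Exact Influence

We apply two axioms to the true effect of the data. Write $\phi_{ij}=\phi(z_i\to x_j)$.

**Definition 4 (Symmetric Cycle Axiom [1]).** For every sequence of training samples $t_1,\dots,t_k,t_{k+1}=t_1$,

$$\prod_{r=1}^k\phi_{t_rt_{r+1}}=\prod_{r=1}^k\phi_{t_{r+1}t_r}.$$

This has the same form as Kolmogorov's criterion for a reversible Markov chain [17].

**Definition 5 (Signed Irreducibility Axiom).** For every set $S$ of training samples,

$$\det(\phi_{ij})_{i,j\in S}\cdot\prod_{i\in S}\phi_{ii}\ge0 .$$

The irreducibility axiom of [1] omits the product. We include it so that global importances may be negative.

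**Theorem 6.** *For a regular learner, the following are equivalent.*

*(a) On every weighted dataset, the exact influence satisfies the symmetric cycle and signed irreducibility axioms.*

*(b) On every weighted dataset, the exact influence is a generalized representer.*

*(c) The learner is a regularized ERM.*

*In this case $\mathcal F$, $\ell$ and $R$ can be chosen so that $f_\mu$ is the unique minimizer in (2).*

Condition (a) mentions no loss and no parameters. It involves only the influence of training samples on one another, and it still detects whether the learner minimizes a risk.

The assumption on the dimension cannot be dropped.

**Proposition 7.** *On $\mathcal X=(0,1)$ there is a regular learner that satisfies (b) but not (c). In every dimension there is a smooth, responsive learner that satisfies (b) but not (c).*

## 4 Deriving the Objective Given the Influence

### 4.1 Setting 1: All Datasets

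Suppose $I_\mu(z\to x)=\alpha_\mu(z)K_\mu(x_z,x)$, smoothly in $\mu$. From now on, indices $i,j,k,l$ range over samples. We write $u_i=f_\mu(x_i)$, $K_{ij}=K_\mu(x_i,x_j)$ and $A_{ik}=\partial_k\alpha_i$.

Symmetry of $K$ says that $\alpha_i\partial_ju_i=\alpha_j\partial_iu_j$. Apply $\partial_k$ and sum over the cyclic permutations of $(i,j,k)$. The second derivatives cancel, leaving

$$(\alpha_jA_{ik}-\alpha_iA_{jk})K_{ij}+(\alpha_kA_{ji}-\alpha_jA_{ki})K_{jk}+(\alpha_iA_{kj}-\alpha_kA_{ij})K_{ki}=0. \tag{3}$$

This linear equation in $A$ always has the *trivial solutions*

$$A_{ik}=\alpha_i\omega_k+c_i\,\alpha_kK_{ik}. \tag{4}$$

The first term rescales all importances together. The second equals $c_i\partial_ku_i$, so it changes the importance of a sample only through that sample's own prediction.

**Proposition 8 (Rigidity).** *Let $\alpha:\mathcal Z\to\mathbb R$ be continuous, and suppose each $x$ has a label with $\alpha(x,y)\ne0$. Let $K$ be a continuous positive semidefinite kernel. Suppose each point of $\mathcal X$ lies in an open ball on which*

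$$0<K(x,x')<\sqrt{K(x,x)K(x',x')}\qquad\text{for }x\ne x'.$$

*Then every continuous solution of (3) has the form (4), for unique $\omega$ and $c$.*

This is the source of the loss function: after a common rescaling, the importance of a sample is a function of its own prediction. It also settles the choice of global importance.

**Proposition 9 (Target derivative).** *Suppose a regular learner satisfies (2). In every factorization $I_\mu(z\to x)=\alpha(z)K(x_z,x)$ that holds for all $z$ and $x$ with $K$ positive semidefinite, $\alpha$ is a positive multiple of*

$$z\mapsto-\partial_u\ell(z,f_\mu(x_z)).$$

*On the predictions and functions that the learner attains, any other pair satisfying Definition 3 equals $(\lambda\ell+b(z),\ \lambda R+b_0)$, with constants $\lambda>0$ and $b_0$.*

The displayed importance is the *target derivative* of [1], which is introduced there as an approximation. For the learner's own loss, it is the only exact choice.

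### 4.2 Setting 2: A Single Dataset

We now fix $n$ samples and vary their weights near one vector $w^\circ$. The training procedure may treat the samples asymmetrically, as stochastic gradient descent with a fixed batch order does.

**Definition 10 (Generic matrix).** Let $n\ge6$. A positive definite $n\times n$ matrix $K$ is generic if:

- all $K_{in}$ are nonzero, and so is the minor with rows $1,2,3$ and columns $4,5,6$;
- the numbers $C_{ij}=K_{ij}/(K_{in}K_{jn})$, for $i<j<n$, are distinct;
- for all distinct $i,j,k,l<n$,

$$(C_{ij}-C_{il})(C_{jk}-C_{jl})(C_{ik}-C_{kl})\ne(C_{ij}-C_{jl})(C_{jk}-C_{kl})(C_{ik}-C_{il}). \tag{5}$$

Generic matrices form an open set of full measure among positive definite matrices.

**Theorem 11.** *Let $u(w)\in\mathbb R^n$ be the vector of training predictions, smooth near $w^\circ$. Suppose $\phi_{ij}=\partial u_j/\partial w_i$ satisfies the symmetric cycle axiom near $w^\circ$. Suppose also that $\phi_{ij}=\alpha_iK_{ij}$ at $w^\circ$, with all $\alpha_i\neq0$ and $K$ generic. Then there are smooth functions $\ell_i$ and $R$ such that, for all $w$ near $w^\circ$, the vector $u(w)$ is a strict local minimizer of*

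$$v\mapsto\sum_{i=1}^n\ell_i(v_i,w_i)+R(v).$$

Here the loss may depend nonlinearly on $w_i$. This matches the hypothesis, which is unchanged when each weight is reparametrized.

## 5 Case Deletion and Gradient Descent

### 5.1 Exact Case Deletion

The experiments in [1] remove samples outright. We now ask when the effect of removing one sample has the form (1).

**Definition 12 (Curved loss).** A loss is curved if, for each $x$ and each open interval of attained predictions at $x$, the functions $\partial_u\ell((x,y),\cdot)$, $y\in\mathcal Y$, span a space of dimension at least two on that interval.

The squared, logistic and exponential losses are curved.

**Theorem 13.** *Suppose the deletion effect of a regular learner satisfies the two axioms on every weighted dataset. Then the learner is a regularized ERM. If its loss is curved, then it is kernel ridge regression:*

$$f_\mu=\operatorname*{argmin}_{f\in f_0+\mathcal H}\ \sum_iw_i\Big(\tfrac12q(z_i)f(x_i)^2-p(z_i)f(x_i)\Big)+\tfrac12\|f-f_0\|_{\mathcal H}^2, \tag{6}$$

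*for functions $p$ and $q\ge0$ and the RKHS $\mathcal H$ of a continuous kernel. Conversely, the deletion effect of (6) is a generalized representer.*

In particular, no regular learner that minimizes the logistic loss has this property, whatever its model class and regularizer.

Curvature is needed. Let $h$ be the indicator of a random affine halfspace with Gaussian coefficients, and let $\mathcal Y=\{\pm1\}$. Define $f_\mu(x)=\mathbb E_\mu h(x)$, where $\mathbb E_\mu$ tilts the law of $h$ by $\exp\sum_iw_iy_ih(x_i)$. This learner is regular. Its influence is $y\operatorname{Cov}_\mu(h(x_z),h(x))$, and its loss is $-yu$.

Changing $w_i$ leaves the conditional law of $h$ given $h(x_i)$ unchanged. Since $h(x_i)$ takes only two values, the deletion effect is also a multiple of $\operatorname{Cov}_\mu(h(x_i),h(\cdot))$. The same mechanism underlies the diagonal exponential families of [18].

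### 5.2 Finitely Many Steps of Gradient Descent

Let $g(\theta,x)$ be real analytic on $\mathbb R^P\times\mathcal X$, for example a network of any depth with tanh or GELU activations. Fix an initialization $\theta_0$ and labels $y_1,\dots,y_n$, with $n\ge4$. Let $b_i(u)=-\partial_u\ell(y_i,u)$ be real analytic on $\mathbb R$. Gradient descent outputs $g(\theta_T,\cdot)$, where

$$\theta_{t+1}=\theta_t+\eta\sum_iw_i\,b_i(g(\theta_t,x_i))\,\nabla_\theta g(\theta_t,x_i).$$

Write $W_{ij}=b_ib_j'-b_jb_i'$.

**Theorem 14.** *Suppose the vectors $\nabla_\theta g(\theta_0,x)$ are not all parallel, and that $W_{12}W_{34}b_3b_4$ is nonzero at some initial prediction $g(\theta_0,x)$. Let $T\ge2$. Then, for almost every $(\eta,x_1,\dots,x_n)$, the exact influence at unit weights violates the symmetric cycle axiom on three samples. Hence it is not a generalized representer for any kernel and any global importances.*

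For the logistic loss, the condition on the labels holds after reordering whenever each class has two samples. For the squared loss it holds for almost all labels. One step on a linear model does give a generalized representer, so $T\ge2$ is needed.

## 6 Conclusion and Future work

Applied to the true effect of the data, the axioms for generalized representers characterize learning algorithms. Exactness under reweighting is equivalent to regularized risk minimization. For curved losses, exactness under deletion is equivalent to kernel ridge regression.

Our results concern exact equality and scalar outputs, and they do not bound the error of an approximate explanation. It remains open whether a small cycle defect implies approximate risk minimization. We also leave open the cases of vector outputs and of sums of several kernels, as in TracIn [19].

---

## A Overview

Appendix B proves the results in the order stated. The proof of Theorem 6 uses Proposition 8, whose proof in B.3 depends on no other result.

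A *face* is the set of measures supported on a fixed finite set of samples. It is a closed orthant with the weights as coordinates, and all calculus takes place on faces. Faces are convex, so closed 1-forms have primitives. For $L:\mathcal Z\to\mathbb R$ we write $\langle L,\mu\rangle=\int L\,d\mu$.

A ball is *good* if it satisfies the inequalities in Proposition 8. The assumption $d\ge2$ enters only through the following fact.

**(F)** *If a nonempty open subset $M$ of an open ball $W$ omits at least two points of $W$, then $M$ has at least two boundary points in $W$.*

Indeed, $W$ stays connected when one point is removed. In particular, let $g$ be continuous on $W$ and let $c$ lie strictly between two of its values. Then $\{g>c\}$ has two boundary points in $W$.

## B Proof of Theoretical Results

### B.1 Proof of Theorem 6

**(b) implies (a).** Both cycle products equal $\prod_r\alpha_{t_r}K_{t_rt_{r+1}}$. The expression in Definition 5 equals $\det(K_{ij})\prod_i\alpha_i^2K_{ii}$, which is nonnegative.

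**(c) implies (b).** Let $V(\mu)$ be the minimum in (2). Put $L_z(\mu)=\ell(z,f_\mu(x_z))$ and $a_z(\mu)=-\partial_u\ell(z,f_\mu(x_z))$. Optimality gives

$$\langle L(\nu),\nu-\mu\rangle\le V(\nu)-V(\mu)\le\langle L(\mu),\nu-\mu\rangle .$$

So $V$ is concave with gradient $L$, and $L$ is continuously differentiable on faces. Hence the matrix $-\partial_jL_i=a_iI(z_j\to x_i)$ is symmetric and positive semidefinite.

Define $K(x,x')=I(z\to x')/a_z$, for any $z$ with $x_z=x$ and $a_z\ne0$. The symmetry shows that $K$ is well defined and symmetric, and that $I(z\to\cdot)=0$ when $a_z=0$. Thus $I=aK$, with $K$ continuous and positive semidefinite.

**(a) implies (c).** Adding samples with weight $\varepsilon\to0$ shows that, at each $\mu$, the axioms hold for all samples in $\mathcal Z$. Call $z$ *active* at $\mu$ if $I_\mu(z\to x_z)\ne0$.

**Step 1: Factorization.** We use the path construction of [1, 17]. Fix $\mu$, and join two active samples if $I_{ij}I_{ji}\ne0$. Active samples with the same input are joined. An active $(x,y)$ is joined to $(x',y)$ for all $x'$ near $x$. Since $\mathcal X$ is connected and every input has an active label, the graph is connected.

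Fix $x_0$ and an active sample $z_0$ with this input. Put $\alpha(z_0)=I(z_0\to x_0)$, and put $\alpha_j=\alpha_iI_{ji}/I_{ij}$ along edges. This is consistent by the cycle axiom. Put $\alpha=0$ on inactive samples.

For any active $i,j$, close a path from $i$ to $j$ into a cycle. This gives $\alpha_jI_{ij}=\alpha_iI_{ji}$.

Now let $j$ be inactive and $i$ active. Take a path from $i$ to an active $k$ with $x_k=x_j$, and consider the cycle $j,i,\dots,k,j$. The reverse product contains $I_{jk}=0$. Every factor of the forward product other than $I_{ji}$ is nonzero. Hence $I_{ji}=0$.

It follows that, for all $z$ and $x$,

$$I_\mu(z\to x)=\alpha_\mu(z)K_\mu(x_z,x),$$

with $K_\mu$ symmetric and $K_\mu(x_0,x_0)=1$. Any factorization with symmetric $K$ obeys the same edge relations, so it is unique up to a scalar.

The path formula writes $\alpha_\mu(z)$ as a ratio of products of influences. With the last step taken from an active sample at $x_z$, the denominator is nonzero, and the same formula holds for nearby $z$ and $\mu$. So $\alpha$ and $K$ are smooth in $\mu$, and $\alpha$, $K$ and $A_{ik}=\partial_k\alpha_i$ are continuous in the samples.

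The diagonal of $K$ never vanishes, so it is positive by connectedness. Signed irreducibility then makes $K$ positive semidefinite. By the separating property, every point lies in a good ball.

**Step 2: Removing the common factor.** Equation (3) holds at every $\mu$. By Proposition 8, on every face,

$$d\alpha_i=\alpha_i\,\omega+c_i\,du_i,\qquad \omega=\sum_k\omega_k\,dw_k. \tag{7}$$

We show that $\omega$ is closed, by an argument familiar from conformally symplectic geometry [20].

First, $K$ has rank at least three. Take $x_1\ne x_2$ in a good ball. The ratio $K(\cdot,x_2)/K(\cdot,x_1)$ is nonconstant there, so by (F) it takes equal values at some $x\ne x'$. If $K$ had rank two, $K(x,\cdot)$ and $K(x',\cdot)$ would be proportional. This is impossible in a good ball.

Given $\mu$, enlarge the face to contain three active samples $1,2,3$ with nonsingular kernel matrix. Then $du_1,du_2,du_3$ are independent near $\mu$. The identity

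$$d\log|\alpha_1/\alpha_2|=(c_1/\alpha_1)\,du_1-(c_2/\alpha_2)\,du_2$$

shows that $c_1$ is smooth, and hence so is $\omega$. Next, evaluate (7) in the direction of an active sample near $x_i$. This shows that every $c_i$ is smooth in $\mu$ and continuous in the sample.

Differentiating $\omega=d\log|\alpha_i|-(c_i/\alpha_i)du_i$ gives $d\omega\wedge du_i=0$ for $i=1,2,3$. A 2-form divisible by three independent 1-forms is zero, so $d\omega=0$.

Put $\lambda(\mu)=\exp\int_0^\mu\omega$ and $a=\alpha/\lambda$, and rename $\lambda K$ as $K$. With $a_i'=c_i/\lambda$ we obtain

$$\partial_ju_i=a_jK_{ij},\qquad da_i=a_i'\,du_i. \tag{8}$$

**Step 3: A concave potential.** By (8), the form $a_z\,du_z$ is closed. Put $L_z(\mu)=-\int_0^\mu a_z\,du_z$. Then

$$\partial_jL_i=-a_ia_jK_{ij}, \tag{9}$$

which is symmetric and negative semidefinite. So there is a concave function $V$ with $V(0)=0$ and $\partial_zV=L_z$.

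**Step 4: The loss is single valued.** Fix $x$, write $u(\mu)=f_\mu(x)$, and let $z$ range over the samples with input $x$. Write $\mu\equiv\nu$ if $u$ and all these $L_z$ agree at $\mu$ and $\nu$. We must show that $u(\mu)=u(\nu)$ implies $\mu\equiv\nu$. Since $dL_z=-a_z\,du$, this holds along every Lipschitz path on which $u$ is constant.

*Rays.* Along $\mu+t\delta_z$, equation (8) is a homogeneous linear differential equation for $a_z$. So $a_z$ keeps its sign. By (9), $L_z$ strictly decreases along the ray if $a_z(\mu)\ne0$, and is constant otherwise. For every $\nu$, concavity gives

$$V(\mu+t\delta_z)\le V(\nu)+\langle L(\nu),\mu-\nu\rangle+tL_z(\nu).$$

Divide by $t$ and let $t\to\infty$. This shows that $L_z$ tends along the ray to $m_z=\inf_\nu L_z(\nu)\in[-\infty,\infty)$. In particular,

$$a_z(\mu)\ne0\iff L_z(\mu)>m_z. \tag{10}$$

*Local correction.* Let $\mu_s$ be a line segment and fix $s_0$. Choose $z_\pm$ with $\pm a_{z_\pm}(\mu_{s_0})>0$, and write

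$$\mu^t=\mu+\max(t,0)\,\delta_{z_+}+\max(-t,0)\,\delta_{z_-}.$$

Near $(s_0,0)$, the function $u(\mu_s^t)$ is Lipschitz and increases in $t$ with slope bounded below. So there is a Lipschitz function $t(s)$ with $u(\mu_s^{t(s)})=u(\mu_{s_0})$, and therefore $\mu_s^{t(s)}\equiv\mu_{s_0}$. For $s$ near $s_0$ this gives:

- if $u(\mu_s)=u(\mu_{s_0})$, then $\mu_s\equiv\mu_{s_0}$;
- if $u(\mu_s)<u(\mu_{s_0})$, then $L_{z_+}(\mu_s)>L_{z_+}(\mu_{s_0})$;
- if $u(\mu_s)>u(\mu_{s_0})$, then $L_{z_-}(\mu_s)>L_{z_-}(\mu_{s_0})$.

*Global argument.* Suppose $u(\mu_0)=u(\mu_1)$, and let $\mu_s$ be the segment between these measures. Let $s_0$ be the largest $s$ with $\mu_s\equiv\mu_0$, and suppose $s_0<1$.

Just after $s_0$ we have $u(\mu_s)\ne u(\mu_0)$. By symmetry, assume $u(\mu_s)<u(\mu_0)$ there. Put $z=z_+$ and $c=L_z(\mu_{s_0})$. Let $s_1>s_0$ be the first time at which $L_z(\mu_s)$ returns to $c$, or let $s_1=1$ if it does not return.

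On $[s_0,s_1]$ we have $L_z\ge c>m_z$, so $a_z>0$ by (10). Each ray $\mu_s+t\delta_z$ therefore meets $\{L_z=c\}$ at exactly one point $\nu_s$. The path $\nu_s$ is Lipschitz because $\partial_zL_z<0$. Along it, $L_z$ is constant and $a_z>0$, so $u$ is constant. Thus $\nu_{s_1}\equiv\mu_0$.

If $\nu_{s_1}=\mu_{s_1}$, this contradicts the choice of $s_0$. Otherwise $s_1=1$ and $u(\nu_1)>u(\mu_1)=u(\mu_0)$, again a contradiction. Hence $\mu_1\equiv\mu_0$.

We may now define $\ell$ by $\ell(z,f_\mu(x_z))=L_z(\mu)$. For $(x',v)$ near $(x,f_\mu(x))$, the equation $f_{\mu^t}(x')=v$ has a continuous solution $t(x',v)$. So the domain of $\ell$ is open. For a sample $z'$ with input $x'$, we get $\partial_u\ell(z',v)=-a_{z'}(\mu^{t(x',v)})$, which is continuous. In particular $a_z(\mu)=-\partial_u\ell(z,f_\mu(x_z))$, so $\ell$ meets the requirements of Definition 3.

**Step 5: The regularizer.** Let $\mathcal F$ be the set of outputs of the learner, and put

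$$R(f)=\sup_\mu\Big\{V(\mu)-\int\ell(z,f(x_z))\,d\mu\Big\}.$$

By concavity, the supremum for $f=f_\nu$ is attained at $\mu=\nu$. Hence the objective in (2) is at least $V(\mu)$, with equality at $f_\mu$.

Suppose $f_\nu$ is also a minimizer. Then $V(\mu)=V(\nu)+\langle L(\nu),\mu-\nu\rangle$, so $V$ is affine between $\nu$ and $\mu$. With $v=\mu-\nu$, equation (9) gives $\sum_{i,j}v_iv_ja_ia_jK_{ij}=0$ on that segment. Since $K$ is positive semidefinite, $\sum_iv_ia_iK(x_i,\cdot)=0$. This is the derivative of $f$ along the segment, so $f_\nu=f_\mu$. ∎

### B.2 Proof of Proposition 7

Let $\mathcal Y=\{\pm1\}$ and $\varphi_x=(\cos x,\sin x)$, and let $\varphi_x^\perp$ be its rotation by a right angle. Let $\zeta(\theta)=\chi(\theta)\theta$ on $\mathbb R^2$, where $\chi$ is smooth, compactly supported and not radial. Then $\zeta$ has nonzero curl. Put

$$h_x(\theta)=\int_{-\infty}^0\langle\zeta(\theta+s\varphi_x^\perp),\varphi_x^\perp\rangle\,ds .$$

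Then $\nabla h_x=\zeta+\kappa_x\varphi_x$, where the scalar functions $h_x$ and $\kappa_x$ are uniformly bounded. Scale $\chi$ down so that $|\kappa_x|<1$ and $|\chi|\,|\theta|^2<1$.

For $z=(x,y)$, put $\psi_z(\theta)=y\exp(h_x(\theta)-y\langle\theta,\varphi_x\rangle)$. The learner outputs $f_\mu(x)=\langle\theta,\varphi_x\rangle$, where $\theta$ solves

$$\Psi(\theta):=\theta-\sum_iw_i\psi_i(\theta)\varphi_i=0.$$

At any solution, the Jacobian is

$$D\Psi=\mathrm{Id}-\chi\,\theta\theta^\top+\sum_iw_i|\psi_i|(1-y_i\kappa_i)\varphi_i\varphi_i^\top ,$$

which is symmetric and positive definite. Also $\langle\Psi(\theta),\theta\rangle>0$ for large $|\theta|$, because $te^{-t}\le1$. So $\Psi$ has degree one, and every zero has index one. The solution is therefore unique, and it depends smoothly on the data. Its influence is

$$I(z\to x')=\psi_z\,\varphi_x^\top(D\Psi)^{-1}\varphi_{x'}.$$

Thus the learner is regular and satisfies (b).

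Fix $x_1\ne x_2$, and use $u_i=\langle\theta,\varphi_{x_i}\rangle$ as coordinates on $\mathbb R^2$. Every $\theta$ is attained by some choice of labels and weights at these two inputs.

Suppose (c) holds. The proof that (c) implies (b), and the uniqueness in Step 1, use neither $d\ge2$ nor separation. So $\psi_{(x_1,1)}/\psi_{(x_2,1)}$ is a function of $u_1$ divided by a function of $u_2$. Hence

$$\partial_{u_1}\partial_{u_2}(h_{x_1}-h_{x_2})=0.$$

Write $\zeta$ as the 1-form $\zeta_1du_1+\zeta_2du_2$. Then $\partial_{u_2}h_{x_1}=\zeta_2$ and $\partial_{u_1}h_{x_2}=\zeta_1$. So the last display says that $\zeta$ has zero curl, a contradiction.

For the second claim, apply the same learner to the first coordinate on $(0,1)^d$. ∎

### B.3 Proof of Proposition 8

We first prove two lemmas, in which indices denote points of a ball.

**Lemma 15.** *Let $W$ be a good ball. Suppose continuous functions $g,h,s$ on $W$ satisfy*

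$$K_{ij}(g_i-g_j)=h_is_j-h_js_i. \tag{11}$$

*Then $g$ is constant, and consequently $h$ and $s$ are linearly dependent.*

*Proof.* Otherwise, by (F), some set $M=\{g>c\}$ has boundary points $i\ne j$. Put $v=(h,s)$. Then $\det(v_i,v_j)=0$, while $\det(v_i,v_k)\ne0$ for $k\in M$. So $v_j=\rho v_i$ for some $\rho$. Equation (11) now gives $K_{jk}=\rho K_{ik}$ for $k\in M$. By continuity this holds for $k=i$ and $k=j$. Hence $K_{ij}^2=K_{ii}K_{jj}$, a contradiction. ∎

**Lemma 16.** *Let $U$ be an open ball. Let $C$ and $B$ be continuous symmetric functions on $U\times U$, with*

$$C_{ii}+C_{jj}>2C_{ij}\qquad(i\ne j). \tag{12}$$

*Put $P_{ij}=(C_{ij},B_{ij})\in\mathbb R^2$, and suppose $P_{ij},P_{jk},P_{ki}$ are collinear for all $i,j,k$.*

*(i) Let $W\subset U$ be a ball and $\Lambda$ a line. Join $i,j\in W$ if $P_{ij}\notin\Lambda$. Any component of this graph that contains an edge omits at most one point of $W$.*

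*(ii) There are a ball $W\subset U$ and constants $r,r'$ such that $B=rC+r'$ on $W\times W$.*

*Proof.* (i) Such a component $M$ is open. Let $k\in W\setminus M$, and let $ij$ be an edge of $M$. Then $P_{ik}$ and $P_{jk}$ lie on $\Lambda$ and $P_{ij}$ does not, so $P_{ik}=P_{jk}$. Thus $P_{\cdot k}$ is constant on $M$ and on its closure. Two boundary points $b\ne b'$ would give $P_{bb}=P_{bb'}=P_{b'b'}$, contrary to (12). Now apply (F).

(ii) We first claim that there are $j_0,k$ such that $C_{j_0k}\ne C_{j_0j_0}$ and $C_{\cdot k}$ is nonconstant on every neighborhood of $j_0$. Suppose not. Then each $C_{\cdot k}$ is locally constant on $\{j:C_{jk}\ne C_{jj}\}$.

By (12), $C_{\cdot l}$ is constant on $U$ for at most one $l$. Choose two other points $i,l$, ordered so that $C_{il}<C_{ii}$. Let $M$ be the connected component of the open set $\{j:C_{jl}<C_{jj}\}$ that contains $i$. Then $C_{\cdot l}$ equals a constant $c$ on $M$, but not on all of $U$. By (F), $M$ has boundary points $b\ne b'$, and they satisfy $C_{bb}=C_{b'b'}=c$.

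For $j\in M$, inequality (12) gives $C_{jb}<(C_{jj}+c)/2<C_{jj}$. So $C_{\cdot b}$ is constant on $M$, and $C_{b'b}=C_{bb}=c$. This contradicts (12) and proves the claim.

Put $\gamma=C_{\cdot k}$. Choose a ball $D$ around $j_0$ on which $C_{ij}\ne\gamma_i$ for all $i,j$. By (F), some set $\{\gamma>c\}$ has boundary points $i\ne l$ in $D$. Put $Q=P_{ik}$.

If $j\in D$ and $\gamma_j=c$, the collinear points $P_{ik},P_{jk},P_{ij}$ have first coordinates $c$, $c$ and $C_{ij}\ne c$. Hence $P_{jk}=Q$. In particular $P_{lk}=Q$. Let $\Lambda$ be the line through $Q$ and $P_{il}$, which is not vertical.

By (12) we may assume $C_{ii}\ne C_{il}$, exchanging $i$ and $l$ if necessary. Then $P_{ij}\ne P_{lj}$ for all $j$ in a ball $W\subset D$ around $i$. Suppose $j\in W$ and $P_{jk}\ne Q$. The line through $Q$ and $P_{jk}$ contains $P_{ij}$ and $P_{lj}$. It therefore contains $P_{il}$, so it is $\Lambda$. Thus $P_{jk}\in\Lambda$ for all $j\in W$.

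It follows that $P_{jj'}\in\Lambda$ whenever $j,j'\in W$ and $\gamma_j\ne\gamma_{j'}$. So $\gamma$ is constant on each component of the graph in (i). But $\gamma$ is nonconstant on $W$, because $i$ is a boundary point of $\{\gamma>c\}$. By (i), the graph has no edges. This proves (ii). ∎

We now prove the proposition. Trivial solutions may be subtracted from $A$ at any time. Call $i$ active if $\alpha_i\ne0$. A *patch* is a set $\sigma=U\times\{y\}$ of active samples, where $U$ is a good ball. Every active sample lies in a patch, and we identify a patch with its ball.

We use two reformulations of (3). First, suppose $i,j$ are active and $A_{ij}=A_{ji}=0$. For any $k$, equation (3) is then (11) with

$$g_i=A_{ik}/\alpha_i,\qquad h_i=A_{ki}/\alpha_i,\qquad s_i=K_{ik}. \tag{13}$$

Second, fix a point $o$ in a patch. Subtract $\alpha_i\omega_k$ to make row $o$ vanish, and then subtract $c_i\alpha_kK_{ik}$ to make column $o$ vanish on the patch. Row $o$ stays zero, and $A$ stays continuous on the patch. We call this the *normal form at $o$*. Put

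$$C_{ij}=\frac{K_{ij}}{K_{io}K_{jo}},\qquad B_{ij}=\frac{A_{ij}}{\alpha_i\alpha_jK_{jo}} .$$

Then (3) becomes

$$(B_{ik}-B_{jk})C_{ij}+(B_{ji}-B_{ki})C_{jk}+(B_{kj}-B_{ij})C_{ki}=0. \tag{14}$$

Since $C_{io}=1/K_{oo}$, the case $k=o$ shows that $B$ is symmetric. Equation (14) then says that $P_{ij},P_{jk},P_{ki}$ are collinear. Inequality (12) holds because the ball is good.

**Triviality on a patch.** By Lemma 16(ii), $B=rC+r'$ on some $W\times W$. The function $rC+r'$ corresponds to a trivial solution on the whole patch. After subtracting it, $A=0$ on $W\times W$.

Now pass to the normal form at a point $o\in W$. This keeps $A=0$ on $W\times W$. For each $k\in U$, Lemma 15 and (13) show that $A_{ik}/\alpha_i$ is constant for $i\in W$. It vanishes at $i=o$, so $B=0$ on $W\times U$.

Apply Lemma 16(i) on $U$ with the line $\{B=0\}$. A component with an edge would omit all of $W$. So there are no edges, and $A$ is trivial on $\sigma\times\sigma$.

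Applying Lemma 15 and (13) once more, now with arbitrary $k\in\mathcal Z$, gives

$$A_{ik}=\alpha_i\omega_k^\sigma+c_i^\sigma\alpha_kK_{ik}\qquad(i\in\sigma,\ k\in\mathcal Z)$$

for the original $A$. The rows $(\alpha_kK_{ik})_k$ are not proportional for distinct $i\in\sigma$. So $\omega^\sigma$ is unique, and it does not change when the ball is shrunk.

**Gluing patches.** Let $\sigma\ne\tau$ be patches over the same ball, and put $\delta=\omega^\tau-\omega^\sigma$. After a subtraction, the rows in $\sigma$ vanish and $A_{jk}=\alpha_j\delta_k$ for $j\in\tau$. For $i,i'\in\sigma$ and $j\in\tau$, equation (3) reads

$$\alpha_i\delta_{i'}K_{ij}=\alpha_{i'}\delta_iK_{i'j}.$$

Hence $\delta=0$ on $\sigma$, and by symmetry also on $\tau$.

For any $k$, equation (11) now holds on $\sigma\cup\tau$, with $g=0$ on $\sigma$ and $g=\delta_k$ on $\tau$. On $\sigma\times\sigma$ it makes $h$ and $s$ dependent on $\sigma$. On $\sigma\times\tau$ it then says that $\delta_kK_{ij}$ has rank at most one. So $\delta_k=0$.

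Since $\mathcal X$ is connected, all patches share one $\omega$. Thus (4) holds for every active row, and we subtract these rows.

**Inactive rows.** Let $k$ be inactive, $i$ active and $j$ arbitrary. Equation (3) now reads

$$\alpha_i(A_{kj}K_{ki}-A_{jk}K_{ij})=\alpha_jA_{ki}K_{jk}.$$

For each inactive $k$, choose an active $i$ with $x_i=x_k$, and subtract $c_k\alpha_jK_{kj}$ from row $k$ so that $A_{ki}=0$. The displayed equation then gives $A_{kj}=0$ for active $j$.

For inactive $j$, letting $i$ vary gives $A_{kj}K(x_k,\cdot)=A_{jk}K(x_j,\cdot)$. So $A_{kj}=0$ unless $K(x_j,\cdot)$ is proportional to $K(x_k,\cdot)$. That happens for at most one input in each good ball. Row $k$ is still continuous, so it vanishes identically.

Finally, $c$ is unique because no row $(\alpha_kK_{ik})_k$ is zero. ∎

### B.4 Proof of Proposition 9

The proof that (c) implies (b) gives a factorization with $a_z=-\partial_u\ell(z,f_\mu(x_z))$. By Step 1 of B.1, any other factorization differs from it by a scalar. The scalar is positive because both kernels are positive semidefinite and nonzero.

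A second pair $(\tilde\ell,\tilde R)$ therefore has $\tilde a=\lambda(\mu)a$, with $\lambda>0$ continuous. Near any $\mu$, work on a face containing two active samples with independent $du_1,du_2$. There $\lambda=\tilde a_1/a_1$ is a function of $u_1$ alone, and likewise a function of $u_2$ alone. So $\lambda$ is locally constant in the interior of the face, and by continuity it is constant near $\mu$. Hence $\lambda$ is a global constant.

The attained predictions at each input form an interval, so $\tilde\ell=\lambda\ell+b(z)$. The two optimal values then satisfy $\tilde V=\lambda V+\langle b,\mu\rangle+b_0$. The claim for $R$ follows from $R(f_\mu)=V(\mu)-\langle L(\mu),\mu\rangle$. ∎

### B.5 Proof of Theorem 11

Extend $\alpha$ by $\alpha_i(w)=\alpha_n(w^\circ)\phi_{in}/\phi_{ni}$. By the cycle axiom, $K_{ij}=\phi_{ij}/\alpha_i$ is symmetric near $w^\circ$. It stays positive definite and generic, and (3) holds.

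**The three-point equation.** Take the normal form of B.3 at $o=n$. For distinct $i,j,k<n$, the points $P_{ij},P_{jk},P_{ki}$ lie on a unique nonvertical line.

Consider four indices, say $1,2,3,4$. Let $B=m_lC+e_l$ be the line of the triple omitting $l$. Subtracting an affine function of $C$, assume $m_4=e_4=0$. The points $P_{23},P_{13},P_{12}$ give $e_1=-m_1C_{23}$, $e_2=-m_2C_{13}$ and $e_3=-m_3C_{12}$. The points $P_{34},P_{14},P_{24}$ then give

$$\begin{aligned}m_1(C_{34}-C_{23})&=m_2(C_{34}-C_{13}),\\ m_2(C_{14}-C_{13})&=m_3(C_{14}-C_{12}),\\ m_3(C_{24}-C_{12})&=m_1(C_{24}-C_{23}).\end{aligned}$$

If one of $m_1,m_2,m_3$ is nonzero, then all are, and the product of these equations contradicts (5). (This computation is a form of Desargues' involution theorem.) So the four lines coincide.

It follows that $B_{ij}=rC_{ij}+r'$ for all distinct $i,j<n$. Put $\tilde\omega_k=r'$ and $\tilde c_i=r$ for $i,k<n$, and put $\tilde\omega_n=-r/K_{nn}$ and $\tilde c_n=-r'K_{nn}$. Then $B_{ik}=\tilde\omega_k+\tilde c_iC_{ik}$ for all $i\ne k$. So (4) holds off the diagonal, with coefficients that are smooth in $w$.

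**Integration.** We have found a smooth 1-form $\omega$ with

$$d\log|\alpha_i|-\omega\in\operatorname{span}(du_i,dw_i)\qquad\text{for all }i.$$

Hence $d\omega\wedge du_i\wedge dw_i=0$. The six forms $du_i,dw_i$ with $i\le3$ are independent, by the condition on the minor. In a basis extending them, each monomial of $d\omega$ must contain a factor from each of the three pairs. A monomial has only two factors, so $d\omega=0$.

Write $\omega=d\log\lambda$, put $a=\alpha/\lambda$, and rename $\lambda K$ as $K$. Then locally $a_i=a_i(u_i,w_i)$. Choose $\ell_i$ with $\partial_v\partial_w\ell_i=-a_i$. The form $\sum_i\partial_v\ell_i(u_i,w_i)\,du_i$ has exterior derivative

$$-\sum_{i,j}a_ia_jK_{ij}\,dw_i\wedge dw_j=0.$$

Since $w\mapsto u$ is a local diffeomorphism, this form equals $-dR(u)$ for a smooth $R$. So $u(w)$ is a critical point of the stated objective. Differentiating the stationarity condition in $w$ shows that the Hessian there is $K^{-1}$, which is positive definite. ∎

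### B.6 Proof of Theorem 13

**Reduction to Theorem 6.** Add finitely many samples to $\mu$, each with weight $\varepsilon$. Their deletion effects are $\varepsilon I_\mu+o(\varepsilon)$. Both axioms are preserved by positive rescaling of rows and by limits. So $I_\mu$ satisfies them, and Theorem 6 applies.

We use the notation of (8). Differentiating (8) gives $da_i'\wedge du_i=0$, so $da_i'=a_i''\,du_i$ for a smooth function $a_i''$.

**Each sample moves the model along a line.** Let $\mu=\nu+t\delta_z$, where $z$ has input $x$, and fix $x'$. By Step 1 of B.1, there is a path of joined active samples $z_1,\dots,z_m$ from the input $x'$ to the input $x$. Add them with weight $\varepsilon$, apply the cycle axiom to $z,z_1,\dots,z_m,z$, and let $\varepsilon\to0$. The nonzero factors along the path cancel, leaving

$$\Delta_\mu(z\to x')=\Delta_\mu(z\to x)\,\pi(t),\qquad \pi(t)=K_\mu(x,x')/K_\mu(x,x).$$

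By (8), the $t$-derivatives of the two deletion effects also have ratio $\pi(t)$. So $\Delta_\mu(z\to x)\,\pi'(t)=0$. If $z$ is active at $\nu$, the first factor is nonzero for small $t>0$. Therefore

$$\partial_k(K_{kj}/K_{kk})=0\qquad\text{whenever }k\text{ is active}. \tag{15}$$

**A symmetric tensor.** For active $k$, put $D_k=a_k^{-1}\partial_k$ and $\rho_k=a_k'/a_k$. Then $D_ku_i=K_{ik}$, and

$$[D_k,D_l]=K_{kl}(\rho_kD_k-\rho_lD_l). \tag{16}$$

Define

$$S_{ijk}=D_kK_{ij}-\rho_kK_{ik}K_{jk}.$$

Applying (16) to $u_i$ shows that $S$ is symmetric in all three indices. In particular, it depends only on the three inputs. By (15),

$$S_{kkj}=\tau_kK_{kj},\qquad\text{where }\tau_k=S_{kkk}/K_{kk}. \tag{17}$$

**The tensor vanishes.** Suppose $l,l'$ are active samples with the same input, and that $r=\rho_l-\rho_{l'}\ne0$. Put $N=D_l-D_{l'}$ and $s=a_l''/a_l-a_{l'}''/a_{l'}$. Then

$$Nu_i=0,\qquad N\rho_k=0,\qquad NK_{ij}=rK_{il}K_{jl},$$

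$$D_kr=(s-\rho_l^2+\rho_{l'}^2)K_{kl},\qquad [N,D_k]=K_{kl}(\rho_lD_l-\rho_{l'}D_{l'}).$$

These identities give

$$\begin{aligned}NS_{ijk}&=D_k(rK_{il}K_{jl})+[N,D_k]K_{ij}-\rho_kN(K_{ik}K_{jk})\\&=r(S_{ijl}K_{kl}+S_{ikl}K_{jl}+S_{jkl}K_{il})+sK_{il}K_{jl}K_{kl}.\end{aligned}$$

Apply $N$ to (17) and use $S_{kkl}=\tau_kK_{kl}$. We obtain

$$K_{kl}\,(2rS_{jkl}+sK_{kl}K_{jl})=(N\tau_k)K_{jk}.$$

So whenever $K_{kl}\ne0$, we have for all $j$

$$S_{jkl}=\gamma_lK_{kl}K_{jl}+\eta_{kl}K_{jk},\qquad\gamma_l=-s/(2r), \tag{18}$$

with some number $\eta_{kl}$. The equality $S_{lkl}=S_{kll}$ shows that $\eta_{kl}=\eta_{ll}$, which we call $\eta_l$.

By continuity, the same two labels are active with $r\neq0$ throughout a good ball $U$ around $x_l$. For distinct $k,l\in U$, compare (18) with the same formula with $k$ and $l$ exchanged. Since $K_{\cdot k}$ and $K_{\cdot l}$ are independent, $\eta_l=\gamma_kK_{kl}$.

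If one $\gamma_k$ were nonzero, then all would be, and the functions $K_{k\cdot}$ would be proportional on $U$. This is impossible in a good ball. So $\gamma=\eta=0$, and

$$K_{kl}S_{jkl}=0\qquad\text{for all }j,k. \tag{19}$$

We now remove the assumption that such a pair $l,l'$ exists. Take any $\mu$ and any active $l$. Suppose no suitable $l'$ exists at $\mu+t\delta_l$ for any $t\in(0,\varepsilon)$. For each $l'$ with the same input, the ratio $a_{l'}/a_l$ then has zero $t$-derivative wherever it is nonzero. So all these ratios are constant on $(0,\varepsilon)$, which contradicts curvature. Thus (19) holds at arbitrarily small $t$, and by continuity it holds at $\mu$.

Suppose $S_{jkl}\ne0$ at some $\mu$. By (19) and symmetry, $K_{jk}$, $K_{jl}$ and $K_{kl}$ all vanish near $\mu$. The definition of $S$ then gives $S_{jkl}=0$, a contradiction. So $S\equiv0$.

**Identifying the learner.** We have shown, for active $k$, that

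$$\partial_kK_{ij}=a_k'K_{ik}K_{jk}. \tag{20}$$

For inactive $k$, the same formula follows from $\partial_k\partial_iu_j=\partial_i\partial_ku_j$ with $i$ active. Since $\partial_l\partial_kK_{ij}$ is symmetric in $k$ and $l$, equation (20) gives

$$a_k''a_lK_{kl}\,K_{ik}K_{jk}=a_l''a_kK_{kl}\,K_{il}K_{jl}\qquad\text{for all }i,j.$$

Choose $l$ active, with $x_l\ne x_k$ in a good ball around $x_k$. Independence of $K_{\cdot k}$ and $K_{\cdot l}$ forces $a_k''=0$.

Hence $a_z=p(z)-q(z)u_z$, with $p$ and $q$ independent of $\mu$. By (20), $1/K_{t\delta_z}(x_z,x_z)$ is affine in $t$ with slope $q(z)$. It is positive for all $t\ge0$, so $q\ge0$. We now have

$$\partial_ku_i=(p_k-q_ku_k)K_{ik},\qquad\partial_kK_{ij}=-q_kK_{ik}K_{jk}. \tag{21}$$

Let $\mathcal H$ be the RKHS of the kernel at $\mu=0$, with canonical feature map $\Phi$. Put $H_\mu=\mathrm{Id}+\sum_iw_iq_i\,\Phi(x_i)\otimes\Phi(x_i)$. The solution of (6) and the kernel $\langle\Phi(x),H_\mu^{-1}\Phi(x')\rangle$ also satisfy (21), with the same values at $\mu=0$.

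Along $t\mapsto t\mu$, on any finite set of inputs containing the training inputs, (21) is a polynomial system of ordinary differential equations. Uniqueness of its solutions proves (6).

Conversely, the objective in (6) is quadratic, so one Newton step is exact. With $\nu=\mu-w_i\delta_{z_i}$, this gives

$$\Delta_\mu(z_i\to x)=w_i\big(p_i-q_if_\nu(x_i)\big)\,\langle\Phi(x_i),H_\mu^{-1}\Phi(x)\rangle ,$$

which has the form (1). ∎

### B.7 Proof of Theorem 14

For $m\in\{3,4\}$, the cycle defect

$$E_m=I_{12}I_{2m}I_{m1}-I_{21}I_{m2}I_{1m}$$

is real analytic in $(\eta,x_1,\dots,x_n)$ on a connected set. It suffices to show that $E_3$ or $E_4$ is not identically zero.

**A special configuration.** Place sample $m$ at $x'$ and all other samples at $x$. Let $\varphi,\varphi'$ be the gradients of $g$ at $(\theta_0,x)$ and $(\theta_0,x')$, and let $G,G'$ be the corresponding Hessians. Let $v(\theta)$ be the update direction at unit weights. Unless an argument is shown, everything is evaluated at initialization. In this configuration,

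$$E_m=I(z_m\to x)\,\big\langle\partial_1\theta_T\wedge\partial_2\theta_T,\ \nabla g(\theta_T,x)\wedge\nabla g(\theta_T,x')\big\rangle,$$

where $\partial_i=\partial/\partial w_i$. The first factor is $\eta Tb_m\langle\varphi,\varphi'\rangle+O(\eta^2)$.

For $i=1,2$, the chain rule gives $\partial_i\theta_T=\eta\sum_{t<T}b_i(u_t)\xi_t$, where $u_t=g(\theta_t,x)$ and

$$\xi_t=(\mathrm{Id}+\eta Dv(\theta_{T-1}))\cdots(\mathrm{Id}+\eta Dv(\theta_{t+1}))\,\nabla g(\theta_t,x).$$

Put $\kappa_m=\langle\varphi,v\rangle$ and $\beta=Gv-(Dv)\varphi$. Then $\xi_t=\varphi+O(\eta)$, and

$$u_t-u_s=\eta(t-s)\kappa_m+O(\eta^2),\qquad \xi_t-\xi_s=\eta(t-s)\beta+O(\eta^2).$$

Let $c_T=\sum_{0\le s<t<T}(t-s)^2$, which is positive because $T\ge2$. We get

$$\begin{aligned}\partial_1\theta_T\wedge\partial_2\theta_T&=\eta^2\sum_{s<t}\big(b_1(u_s)b_2(u_t)-b_1(u_t)b_2(u_s)\big)\,\xi_s\wedge\xi_t\\&=\eta^4c_TW_{12}\kappa_m\,\varphi\wedge\beta+O(\eta^5).\end{aligned}$$

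Modulo multiples of $\varphi$,

$$\beta=b_m(G\varphi'-G'\varphi)-b_m'\langle\varphi,\varphi'\rangle\varphi'.$$

Put $\Gamma=\langle\varphi\wedge(G\varphi'-G'\varphi),\varphi\wedge\varphi'\rangle$, which does not depend on $m$. The coefficient of $\eta^5$ in $E_m$ is then

$$Tc_T\,W_{12}\,\kappa_m\,b_m\langle\varphi,\varphi'\rangle\,\Big(b_m\Gamma-b_m'\langle\varphi,\varphi'\rangle\,|\varphi\wedge\varphi'|^2\Big). \tag{22}$$

**Choosing the two inputs.** By hypothesis, none of the following analytic functions of $(x,x')$ is identically zero: $W_{12}$ at $x$, $W_{34}b_3b_4$ at $x'$, $\langle\varphi,\varphi'\rangle$, and $|\varphi\wedge\varphi'|^2$.

The same is true of

$$\kappa_m=|\varphi|^2\sum_{i\ne m}b_i+b_m\langle\varphi,\varphi'\rangle.$$

Otherwise $\langle\varphi,\varphi'\rangle$ would be a function of $x$ times a function of $x'$ wherever $b_m\ne0$. The gradients would then be parallel on an open set, and hence everywhere.

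Choose $(x,x')$ at which all these functions are nonzero, for both values of $m$. Since $W_{34}\ne0$, the vectors $(b_3,b_3')$ and $(b_4,b_4')$ are independent. So the last factor in (22) is nonzero for at least one $m$, and that $E_m$ is not identically zero. ∎
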